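# Communicating the sum of sources to a fraction of the terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider directed acyclic networks with unit capacity edges in which any number of terminals want the sum of $m$ independent sources with zero error. Ramamoorthy and Langberg showed that one path from each source to each terminal guarantees recovery at rate one when $m=2$, but not when $m=3$. We ask what fraction of the terminals a single code can always serve. For three sources at rate one, the answer is exactly one half. For $m$ sources, we give a rate-one code that serves a fraction of at least $m^{-m}$. Our main result is that this exponent is optimal for every fixed alphabet and block length. We construct networks in which no code, linear or not, serves a fraction above $m^{-(1-o(1))m}$, even at a lower rate and with any fixed number of edge-disjoint paths per pair. When the alphabet and block length are unrestricted, we construct networks with at least one path per pair in which no rate-one code serves a fraction above $m^{-(1/5-o(1))m}$.

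**Keywords:** network coding, function computation, sum-networks, nonlinear codes.

## I. Introduction

We study the computation of a sum over a network of error-free links of limited capacity. There are $m$ independent sources, and every terminal wants their sum. A terminal can succeed only if every source has a path to it. If there is just one terminal, this is also enough, since the sources can be added along a tree. With many terminals, the trees overlap and make conflicting demands on the edges they share.

Ramamoorthy and Langberg [1] proved that these conflicts can always be resolved at rate one when there are two sources or two terminals. They also gave a network with three sources and three terminals in which they cannot, and showed that two edge-disjoint paths per pair suffice for networks of that size.

Their counter-example shows that some terminal must fail, but not how many. We ask how much of the two-source theorem survives for $m$ sources. Can one code always serve a positive fraction of the terminals, however many there are, and how large is that fraction?

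### A. Main Contributions

Call a network *$k$-connected* if each source has $k$ edge-disjoint paths to each terminal. All results concern zero-error recovery, and all upper bounds hold for nonlinear codes.

i) *A positive fraction for any number of sources.* Every 1-connected network with $m$ sources has a rate-one code that serves a fraction of at least $1/(2m-3)!!\ge m^{-m}$ of its terminals (Theorem 1). The code only forwards and adds.

ii) *The exact fraction for three sources.* For 1-connected networks at rate one, half of the terminals can always be served, and this is tight (Theorem 2).

iii) *A matching bound for bounded alphabets.* Fix $k$ and the number of values that an edge can carry in one block. There are $k$-connected networks in which no code of positive rate serves a fraction above $\big((\ln m)^{O(1)}/m\big)^m$ (Theorem 3). Hence, for any fixed field, block length, connectivity and rate in $(0,1]$, the fraction that can be guaranteed is
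$$m^{-(1+o(1))m}.$$

iv) *A bound for all alphabets at once.* There are 1-connected networks in which no rate-one code, of any alphabet size or block length, serves a fraction above $m^{-(1/5-o(1))m}$ (Theorem 4). The fraction that can be guaranteed in this setting is therefore $m^{-\Theta(m)}$.

Sections II and III cover related work and the model. Section IV presents the code for $m$ sources, and Section V treats three sources. Sections VI and VII prove the two upper bounds. Section VIII lists open questions.

## II. Background and Related Work

Earlier work on sum-networks asks when, or at what rate, *all* terminals can be served. The three-source counter-example of [1] was found independently, for linear codes, by Rai, Dey and Karandikar [2]. Shenvi and Dey [3] characterized solvability for three sources and three terminals, and Song et al. [4] studied three sources with more terminals. Rai and Dey [5] showed that sum-networks capture the solvability of multiple unicast networks.

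Rai, Dey and Shenvi [6] proved that a 1-connected network with $m\ge2$ sources and $n\ge2$ terminals has capacity at least $2/\min(m,n)$. Rai and Das [7] constructed sum-networks of every positive rational capacity. Tripathy and Ramamoorthy [8] used incidence structures to obtain, for every $k$, $k$-connected networks of arbitrarily small capacity.

We know of no earlier study of the fraction of terminals served. On the positive side, [1] guarantees any two terminals. On the negative side, known examples give exponential bounds by a product construction. Take $\lfloor m/3\rfloor$ disjoint copies of the counter-example of [1]. For each way of picking one terminal from each copy, create a new terminal that receives everything the picked ones receive, together with any leftover sources. It succeeds only if each picked terminal can compute the sum of its own copy. So the fraction of new terminals served at rate one is at most $(2/3)^{\lfloor m/3\rfloor}$. Applied to the networks of [8], the same construction gives $2^{-\Omega(m)}$ for any fixed connectivity and rate. Our bounds are superexponential because each source takes part in many successive conflicts.

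Several steps below adapt known ideas. The network in Lemma 1 is built from an incidence structure, as in [8], and its pigeonhole step is the usual proof of the two-letter Hales–Jewett theorem [9]. Lemma 3 is a compression argument in the spirit of Kleitman and Winston [10]. Lemma 4 is related to alphabet-size bounds based on orthogonal Latin squares [11].

## III. Network coding model

A network is a finite directed acyclic graph, possibly with parallel edges. It has sources $s_1,\dots,s_m$ with no incoming edges and terminals with no outgoing edges. Source $s_i$ holds an element $X_i$ of a finite abelian group $\mathcal A$ with $|\mathcal A|\ge2$. We write $[m]=\{1,\dots,m\}$.

Every edge carries one symbol from an *edge alphabet* of size $Q$. A code specifies this symbol as an arbitrary function of the symbols entering the tail of the edge, or of $X_i$ if the tail is $s_i$. The code *serves* a terminal if $\sum_iX_i$ is determined by the symbols entering that terminal, for all values of the sources. It has *rate one* if $Q=|\mathcal A|$.

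This model includes block codes. A code that sends $\ell$ sums over $GF(q)$ in $\ell'$ uses of the network has $\mathcal A=GF(q)^\ell$, $Q=q^{\ell'}$ and rate $\ell/\ell'$.

For a node $v$, let $R(v)\subseteq[m]$ be the set of sources that reach it. In our code constructions, each node computes one symbol and sends it on all outgoing edges. For these constructions we may assume that every node has in-degree at most two, since a node of larger in-degree can simulate a binary tree of such nodes. We also delete all nodes with $R(v)=\emptyset$.

## IV. Networks with $m$ sources

We first define an extension of the greedy encoding of [1].

An *ordered tree* on a set $S$ is a rooted binary tree with leaf set $S$ in which every internal vertex has an upper and a lower child. The set of leaves descending from a vertex is a *cluster*. The tree ranks its leaves: at each internal vertex, the leaves of the upper child rank above those of the lower child. There are $2^{m-1}(2m-3)!!$ ordered trees on $[m]$, where $(2m-3)!!=1\cdot3\cdots(2m-3)$.

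**Definition 1** (Tree encoding). Fix an ordered tree $\mathcal T$ on $[m]$. Each node $v$ holds a cluster $C(v)\subseteq R(v)$ and sends $\sum_{i\in C(v)}X_i$. Source $s_i$ holds $\{i\}$, and a node with one input copies it. A node that receives two sibling clusters holds their union. Any other node copies the input whose highest source ranks higher. If both inputs have the same highest source, they are nested, and it copies the larger.

For $m=2$ this is greedy encoding.

**Theorem 1.** *Consider a 1-connected network with $m\ge2$ sources, over any group $\mathcal A$. If $\mathcal T$ is chosen uniformly at random, tree encoding serves each terminal with probability at least $1/(2m-3)!!$. In particular, some rate-one code serves a fraction of at least $1/(2m-3)!!\ge m^{-m}$ of the terminals.*

*Proof.* Let $\emptyset\ne S\subseteq R(v)$. Call an ordered tree on $S$ *good for $v$* if $C(v)\supseteq S$ for every $\mathcal T$ that has this tree as the subtree of one of its vertices and ranks all of $S$ above all of $R(v)\setminus S$. We show, by induction in topological order, that at least $2^{|S|-1}$ trees on $S$ are good for $v$. This is clear at a source.

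Suppose that $S\subseteq R(u)$ for an in-neighbor $u$ of $v$. Every tree on $S$ that is good for $u$ is then good for $v$. Indeed, $C(u)$ contains $S$, and so contains the highest source of $R(v)$. The encoding rule gives $C(v)\supseteq C(u)$.

Otherwise $v$ has two in-neighbors, neither reached by all of $S$. Name them $u$ and $u'$ in either order, and put
$$S^-=S\cap R(u),\qquad S^+=S\setminus R(u)\subseteq R(u').$$
Both sets are nonempty. Form a tree on $S$ whose lower subtree is a good tree on $S^-$ for $u$ and whose upper subtree is a good tree on $S^+$ for $u'$.

For any $\mathcal T$ as in the definition, $S^-$ ranks above the rest of $R(u)$, and $S^+$ ranks above the rest of $R(u')$. Hence $C(u)\supseteq S^-$ and $C(u')\supseteq S^+$. Both are equalities, because any larger cluster would contain $S$. So $v$ receives siblings and holds $S$.

The two ways of naming $u$ and $u'$ give different sets $S^+$. We therefore obtain at least $2\cdot2^{|S^-|-1}\cdot2^{|S^+|-1}=2^{|S|-1}$ good trees.

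Taking $v$ to be a terminal and $S=[m]$ gives the stated probability. Finally, $(2m-3)!!\le(m-1)^{m-1}$ by the AM–GM inequality. ∎

## V. Case of three sources

**Theorem 2.** *Over any group $\mathcal A$, every 1-connected network with three sources has a rate-one code that serves at least half of its terminals. There is such a network with six terminals in which no rate-one code serves more than three.*

*Proof.* Throughout, $\{i,j,l\}=\{1,2,3\}$.

We use codes of the following form. A node with $R(v)=\{i\}$ sends $X_i$. All nodes with $R(v)=\{i,j\}$ send the same function $Y_{ij}$ of $X_i$ and $X_j$. This is possible because such a node receives either $Y_{ij}$ or both sources. A node reached by all three sources sends their sum if it can compute it, and $0$ otherwise.

For each terminal, choose an earliest node, among the terminal and its ancestors, that is reached by all three sources. If this node computes the sum, the terminal is served. Its inputs have the form $(Y_{ij},X_l)$ or $(Y_{ij},Y_{il})$.

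Consider four codes. In code $0$, every $Y_{ij}$ equals $X_i+X_j$. In code $l\in\{1,2,3\}$, we set $Y_{ij}=X_i+X_j$ and $Y_{il}=Y_{jl}=X_l$. The pair $(Y_{ij},X_l)$ yields the sum under codes $0$ and $l$. The pair $(Y_{ij},Y_{il})$ yields it under codes $j$ and $l$. Every terminal is thus served by at least two of the four codes, so one code serves at least half.

For the example, take one bottleneck edge for each pair $\{i,j\}$, fed by $s_i$ and $s_j$, and let $Y_{ij}$ denote its symbol. Terminal $t_l$ receives $(Y_{ij},X_l)$, and terminal $t_i'$ receives $(Y_{ij},Y_{il})$. We claim:
$$\text{if }t_l\text{ and }t'_i\text{ are served, then }t_j\text{ and }t'_l\text{ are not.}\tag{1}$$

Since $t_l$ is served, $Y_{ij}$ determines $X_i+X_j$. It takes at most $|\mathcal A|$ values, so it is also a function of $X_i+X_j$. Now set $X_j=-X_i$, which makes $Y_{ij}$ constant. Since $t_i'$ is served, $Y_{il}$ determines $X_l$, and by the same count it is a function of $X_l$ alone. Both $t_j$ and $t_l'$ depend on $X_i$ only through $Y_{il}$, which proves (1).

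Any four terminals include a pair $t_l,t_i'$ with $l\ne i$. If all four are served, (1) forces them to be $t_l,t_i,t_i',t_j'$. But (1) applied to $t_l,t_j'$ excludes $t_i$. ∎

## VI. Insufficiency of fixed connectivity for bounded alphabets

**Theorem 3.** *For all integers $k\ge1$ and $Q\ge2$ there is a constant $C$ with the following property. For every sufficiently large $m$, there is a $k$-connected network with $m$ sources in which every code with at most $Q$ edge symbols, over any group $\mathcal A$, serves a fraction of at most*
$$\left(\frac{(\ln m)^C}{m}\right)^m$$
*of the terminals.*

The proof has three steps. We first build a small network in which every code loses track of some input. We then arrange copies of it in stages. Each terminal retires the sources a few at a time, in its own order, and each source not yet retired must cross a copy together with some of those being retired. The copy is shared by terminals that disagree about which of its inputs matters. Finally, we show that a code can succeed essentially only by predicting which sources are retired, which costs a factor of about $1/m$ per source.

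### A. A network that loses an input

An *input* is a node that holds a function of one source $X_y$. We refer to it by its index $y$. A *link* is an edge between two new nodes. A link is *fed by* an input, or by another link, if an edge runs to its tail from that input or from the head of that link.

Under a code, the symbol on a link $g$ is a function $g(x)$ of the assignment $x$ of values to the sources. We say that $g$ *preserves* $y$ if $g(x)\ne g(x')$ whenever $x$ and $x'$ differ exactly in coordinate $y$. We write $b\delta_y$ for the assignment with value $b$ at $y$ and $0$ elsewhere. Fix a nonzero $a\in\mathcal A$.

**Lemma 1.** *For every $Q\ge2$ there is a finite network $\Gamma_Q$ of inputs and links such that, under every code with at most $Q$ edge symbols, some link fails to preserve an input that reaches it.*

*Proof.* Put $\ell=Q^2$. By Ramsey's theorem [12], there is an $N$ such that every coloring of the $\ell$-subsets of $[N]$ with $Q^\ell$ colors is constant on the $\ell$-subsets of some set of size $(Q+1)(\ell+1)$.

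The inputs of $\Gamma_Q$ are indexed by the $\ell$-subsets $A$ of $[N]$. For each $i\in[N]$, a link $f_i$ is fed by all inputs $A\ni i$. For each $Q$-subset $B$ of $[N]$, a link $o_B$ is fed by the links $f_i$ with $i\in B$.

Given a code, color $A=\{i_1<\dots<i_\ell\}$ by the word
$$\big(f_{i_1}(a\delta_A),\dots,f_{i_\ell}(a\delta_A)\big).$$
Let $M$ be a set of size $(Q+1)(\ell+1)$ whose $\ell$-subsets all receive the same word. Some symbol $\sigma$ occurs at least $Q$ times in this word.

Choose $B=\{b_1<\dots<b_Q\}\subset M$ with at least $\ell$ elements of $M$ in each of the $Q+1$ gaps that it leaves. For every nonempty $I\subseteq B$, there is an $\ell$-set $A_I\subset M$ with $A_I\cap B=I$ in which the elements of $I$ occupy positions where the word has $\sigma$. It is obtained by filling the other positions from the gaps. Thus $f_b(a\delta_{A_I})=\sigma$ for all $b\in I$.

For $0\le t\le Q$, let $\tau_t$ be the symbol on $o_B$ when $f_{b_1},\dots,f_{b_t}$ carry $\sigma$ and each remaining $f_b$, $b\in B$, carries $f_b(0)$. There are $t<t'$ with $\tau_t=\tau_{t'}$. Put $I=\{b_1,\dots,b_t\}$ and $I'=\{b_{t+1},\dots,b_{t'}\}$. Let $x=a\delta_{A_I}$, or $x=0$ if $t=0$, and let $x'=x+a\delta_{A_{I'}}$.

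Under these assignments, each $f_b$ with $b\in B$ is fed by at most one nonzero input. Hence $o_B(x)=\tau_t=\tau_{t'}=o_B(x')$. So $o_B$ does not preserve the input $A_{I'}$, which reaches it. ∎

### B. The staged network

This construction is also used in Section VII. It depends on positive integers $H$ and $P$. Put
$$K=\lceil\ln m\rceil,\quad h=KH,\quad c=Kh,\quad\Lambda=3PcK,\quad\beta=\frac{2K^2\Lambda}{m}.$$
We assume that $m\ge3$ and $\beta\le1$. Then
$$\beta\ge1/m,\qquad c\le m/(2K),\qquad m^h\le \mathrm e^{c}.\tag{2}$$

For each set $U$ of $h+1$ indices, we will specify a *pool* $\mathcal G_U$. This is a network of at most $P$ links with inputs $U$, in which every input reaches some link. For each $y\in U$, fix a list of length exactly $P$ that consists of all links of $\mathcal G_U$ reached by $y$, with repetitions as needed.

A *stage* has a set $I\subseteq[m]$ of inputs with $|I|\ge m/K$. It contains a separate pool $\mathcal G_U$ for every $(h+1)$-subset $U$ of $I$. For every $c$-subset $Z$ of $I$, it also contains a link $f_Z$, fed by the inputs in $Z$ and by the smallest input outside $Z$.

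An *outcome* of the stage consists of the following choices.

- A $c$-subset $Z\subset I$ is chosen. Its elements are the *pivots*, and the other inputs are the *anchors*.
- The smallest anchor $y_0$ is assigned the link $g_{y_0}=f_Z$.
- Every other anchor $y$, called *ordinary*, chooses an $h$-subset $W_y\subset Z$ and a position $p_y\in[P]$. It is assigned the link $g_y$ in position $p_y$ of its list for the pool $\mathcal G_{W_y\cup\{y\}}$.

In a uniformly random outcome, $Z$ is uniform, and given $Z$ the pairs $(W_y,p_y)$ are uniform and independent. Every input reaches some $g_y$, and $y$ is the only anchor that reaches $g_y$.

The network begins with a stage whose inputs are the $m$ sources. For every outcome of a stage, we attach a new stage with index set $I\setminus Z$, whose input $y$ is the head of $g_y$. If $|I\setminus Z|<m/K$, we instead attach a terminal with an edge from the head of each $g_y$. The resulting network is 1-connected. A uniformly random terminal is obtained by choosing a uniformly random outcome in each successive stage.

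Given a code, we analyze a stage with the sources outside its index set $I$ set to zero. By induction, its input $y$ then holds a function of $X_y$ alone. Call an outcome *successful* if the symbols on its links $g_y$ determine $\sum_{i\in I}X_i$. In a successful outcome, every $g_y$ preserves $y$.

**Lemma 2.** *Let $1/m\le\gamma\le1$. If, under a given code, a random outcome of every stage is successful with probability at most $\gamma^c$, then the code serves a fraction of at most $(\mathrm e\gamma)^m$ of the terminals.*

*Proof.* The symbols received by a terminal are functions of the symbols on the links $g_y$ of any one of its outcomes. So it is served only if all its outcomes are successful. Their number $J$ satisfies $Jc>m-m/K$. The fraction served is therefore at most $\gamma^{m-m/K}\le\gamma^m m^{m/K}\le(\mathrm e\gamma)^m$. ∎

### C. Classifying the pivot sets

Fix a code and a stage. Let $D(U)$ be the set of $y\in U$ that are preserved by every link of $\mathcal G_U$ they reach. For an $h$-set $W\subset I$ and an integer $s\ge0$, define
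$$F_s(W)=\big\{y\in I\setminus W:\ y\notin D(W\cup\{y\})\ \text{ or }\ |D(W\cup\{y\})|>s\big\}.$$
In any $(h+1)$-set $U$, at most $s$ elements $y$ satisfy $y\notin F_s(U\setminus\{y\})$.

Call $Z$ *$s$-quiet* if the average of $|F_s(W)|$ over its $h$-subsets $W$ is at most $\Lambda$. For $W\subset Z$, at most $c-h+1\le c$ members of $F_s(W)$ are not ordinary anchors. So if $Z$ is not $s$-quiet,
$$\sum_{y\text{ ordinary}}\Pr\big[y\in F_s(W_y)\mid Z\big]\ge\Lambda-c.\tag{3}$$

**Lemma 3.** *A random pivot set is $s$-quiet with probability at most $2^c\beta^{\,c-Ks-2h}$.*

*Proof.* Draw the pivots $z_1,\dots,z_c$ uniformly from $I$ without replacement. For $j>h$, put $V_j=\{z_{j-h},\dots,z_{j-1}\}$. Call $j$ *predicted* if $z_j\in F_s(V_j)$ and $|F_s(V_j)|\le K\Lambda$. Let $N$ be the number of predicted indices.

Given the earlier draws, $j$ is predicted with probability at most $K\Lambda/(|I|-c)\le\beta$. Each index therefore multiplies the expectation of $\beta^{-N}$ by at most $2$, and
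$$\mathbb E[\beta^{-N}]\le2^c.\tag{4}$$

Now condition on an $s$-quiet set $Z$, whose order is still uniform. Since $z_j$ is a uniform element of $V_j\cup\{z_j\}$, it lies outside $F_s(V_j)$ with probability at most $s/h$. Since $V_j$ is a uniform $h$-subset of $Z$, Markov's inequality shows that $|F_s(V_j)|>K\Lambda$ with probability at most $1/K$. Hence
$$\mathbb E[N\mid Z]\ge(c-h)\Big(1-\frac sh-\frac1K\Big)\ge c-Ks-2h.$$
By Jensen's inequality, $\mathbb E[\beta^{-N}\mid Z]\ge\beta^{-(c-Ks-2h)}$. Comparing this with (4) proves the lemma. ∎

### D. Case analysis

*Proof of Theorem 3.* It suffices to treat $k=1$. Replacing each edge by $k$ parallel edges makes a 1-connected network $k$-connected, and a code with $Q$ symbols on the new network is a code with $Q^k$ symbols on the old one.

Let $H$ be the number of inputs of $\Gamma_Q$. Let $\mathcal G_U$ consist of a copy of $\Gamma_Q$ on every $H$-subset of $U$, and let $P$ be its number of links. Then $P=O(K^H)$ and $\beta=O(K^{H+5}/m)$, with constants depending only on $Q$.

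By Lemma 1, $|D(U)|<H$ for every $U$ under every code. So $y\in F_H(W)$ implies $y\notin D(W\cup\{y\})$. Consider a random outcome of any stage.

*Case 1: $Z$ is $H$-quiet.* By Lemma 3 and (2), this has probability at most
$$2^c\beta^{c-3h}\le(2\mathrm e^3\beta)^c.$$

*Case 2: $Z$ is not $H$-quiet.* If an ordinary anchor $y$ lies in $F_H(W_y)$, some link in its list fails to preserve it. That link is chosen with probability at least $1/P$. By independence and (3), the probability of success given $Z$ is at most
$$\exp\big(-(\Lambda-c)/P\big)\le m^{-c}\le\beta^c.$$

Thus an outcome is successful with probability at most $(42\beta)^c$. For large $m$, Lemma 2 bounds the fraction served by $(42\mathrm e\beta)^m$. ∎

## VII. Analysis for unrestricted alphabets

The network of Theorem 3 depends on $Q$. In [1], the field may be chosen after the network is known. The next theorem allows this.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every sufficiently large $m$, there is a 1-connected network with $m$ sources in which every rate-one code, over every finite abelian group $\mathcal A$ with $|\mathcal A|\ge2$, serves a fraction of at most*
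$$\left(\frac{C\ln^2m}{m^{1/5}}\right)^m$$
*of the terminals.*

Over a large field, a pool can preserve all its inputs. We will choose pools in which doing so forces the links to carry many different combinations of them. The contributions of a pivot along the chosen links are then unlikely to add up correctly.

Throughout this section the code has rate one. If a link $g$ preserves $y$, the map $b\mapsto g(b\delta_y)$ is therefore a bijection onto the edge alphabet. For $z\ne y$, let $\xi(g,y,z)$ be the unique $b\in\mathcal A$ with
$$g(b\delta_y)=g(a\delta_z).$$
It is $0$ if $z$ does not reach $g$. For a scalar linear code with $a=1$, it is the ratio of the coefficients of $X_z$ and $X_y$ on $g$.

**Claim 1.** *In a successful outcome, every pivot $z$ satisfies*
$$\sum_{y\in I\setminus Z}\xi(g_y,y,z)=a.\tag{5}$$

*Proof.* The assignments $a\delta_z$ and $\sum_y\xi(g_y,y,z)\delta_y$ produce the same symbol on each $g_y$, because no other anchor reaches $g_y$. So they have the same sum. ∎

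We now define the pools. For distinct $y,z\in U$, let $x_1,\dots,x_\ell$ be the elements of $U\setminus\{y\}$ that are smaller than $z$. The *ladder for $(y,z)$* has links $u_0,\dots,u_\ell$ and $w_0,\dots,w_\ell$, fed as follows.

- The link $u_0$ is fed by $z$, and $w_0$ is fed by $y$.
- For $j\ge1$, the link $u_j$ is fed by $u_{j-1}$ and $x_j$.
- For $j\ge1$, the link $w_j$ is fed by $w_{j-1}$ and $u_j$.

No input larger than $z$, other than possibly $y$, reaches this ladder. The pool $\mathcal G_U$ consists of a separate ladder for each ordered pair. It has at most $2h^2(h+1)$ links, so we take $P=4h^3$.

Then $\beta=24K^8H^4/m$. We choose $H=\lfloor m^{1/5}/K^2\rfloor$, so that for large $m$,
$$\beta\le1/H,\qquad H\ge K^2.\tag{6}$$

**Lemma 4.** *Let $y,z\in D(U)$ be distinct. In the ladder for $(y,z)$, the values $\xi(w_{i-1},y,z)$ are pairwise distinct as $i$ ranges over the indices with $x_i\in D(U)$.*

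*Proof.* Suppose two such indices $i<j$ give the same value $b$. Then $a\delta_z$ and $b\delta_y$ agree on both $w_{i-1}$ and $w_{j-1}$.

Since $u_i$ preserves $x_i$, we may put $b'=\xi(u_i,x_i,z)$. Since $u_i$ also preserves $z$, we have $b'\ne0$.

Compare the assignments $a\delta_z$ and $b\delta_y+b'\delta_{x_i}$. They agree on $w_{i-1}$, which $x_i$ does not reach, and on $u_i$, which $y$ does not reach. Both are zero at $x_{i+1},\dots,x_\ell$. These data determine the symbol on $w_{j-1}$, because $j-1\ge i$. Hence
$$w_{j-1}(b\delta_y+b'\delta_{x_i})=w_{j-1}(a\delta_z)=w_{j-1}(b\delta_y).$$
So $w_{j-1}$ does not preserve $x_i$, which reaches it. This contradicts $x_i\in D(U)$. ∎

**Lemma 5.** *If $0\le s\le h$ and $Z$ is not $s$-quiet, the probability of success given $Z$ is at most $2H^{-(Ks-2h)}$.*

*Proof.* Put $d=Ks-2h$. We may assume $d\ge0$, and we have $d\le c$.

Consider an ordinary anchor $y$, and put $U=W_y\cup\{y\}$. If $y\in D(U)$, call a pivot $z\in D(U)\setminus\{y\}$ *eligible* when at least $H$ members of $D(U)\setminus\{y\}$ are smaller than $z$. For each eligible $z$, Lemma 4 gives $H$ links in the ladder for $(y,z)$ with distinct values of $\xi(\cdot,y,z)$. Fix one position in the list of $y$ for each of them, and call these positions the *block* of $z$. Different pivots have disjoint blocks. We say that $y$ *aims at* $z$ if $p_y$ lies in the block of $z$. A pivot is a *target* if some anchor aims at it.

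*Case 1: there are at most $d$ targets.* Fix $B\subseteq Z$ with $|B|\le d$. Let $\mathcal E_B$ be the event that every ordinary anchor $y$ is preserved by $g_y$ and none aims outside $B$.

The mean of $|W_y\cap B|$ is $|B|/K$. By Hoeffding's inequality for sampling without replacement [13], it exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/h)$. By (6), except with probability at most $\exp(-2H/K)\le m^{-2}$,
$$|W_y\cap B|<|B|/K+H\le s-H.\tag{7}$$

Suppose that (7) holds and $y\in F_s(W_y)$. If $y\notin D(U)$, some position in its list gives a link that fails to preserve it. Otherwise $|D(U)|>s$, so at least $s-H$ members of $W_y$ are eligible, and one of them lies outside $B$. Either way, some choice of $p_y$ violates $\mathcal E_B$. By independence and (3),
$$\Pr[\mathcal E_B\mid Z]\le\exp\big(-(\Lambda-c-1)/P\big)\le m^{-2c}.$$
There are at most $2^c$ sets $B$. So the probability of success with at most $d$ targets is at most $m^{-c}\le H^{-d}$.

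*Case 2: there are more than $d$ targets.* Condition on all the sets $W_y$ and on where each anchor aims, if anywhere. Let the targets be $z_1>\dots>z_t$, and choose an anchor $y_i$ aiming at each $z_i$. Condition also on the positions chosen by all other anchors. We may assume that these anchors, and $y_0$, are preserved by their links, since otherwise the outcome fails.

The positions $p_{y_1},\dots,p_{y_t}$ are now independent and uniform in their blocks. Reveal them in this order. For $j>i$, the pivot $z_i$ does not reach $g_{y_j}$, so $y_j$ contributes $0$ to equation (5) for $z_i$. When $p_{y_i}$ is revealed, all other terms of this equation are therefore already fixed. At most one of the $H$ positions satisfies it. By Claim 1, success has conditional probability at most $H^{-t}\le H^{-d}$.

Adding the two cases proves the lemma. ∎

*Proof of Theorem 4.* Fix a rate-one code and a stage. Let $s(Z)$ be the least $s\in\{0,\dots,h\}$ for which $Z$ is $s$-quiet, or $h+1$ if there is none. For $0\le s\le h+1$,
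$$\Pr[s(Z)=s]\le2^cH^{-(c-Ks-2h)}.$$
This follows from Lemma 3 and (6) when $c-Ks-2h>0$, and is trivial otherwise. Also,
$$\Pr[\text{success}\mid s(Z)=s]\le2H^{-(K(s-1)-2h)}.$$
This follows from Lemma 5 when $s\ge1$, and is trivial when $s=0$.

Multiplying and summing over $s$ gives
$$\Pr[\text{success}]\le(h+2)\,2^{c+1}H^{-c+4h+K}\le(4\mathrm e/H)^c.$$
The last step uses $2(h+2)\le2^c$ and $H^{4h+K}\le H^{5h}\le m^h\le \mathrm e^c$. By Lemma 2, the fraction served is at most $(4\mathrm e^2/H)^m$. ∎

## VIII. Discussion and Future Work

The two-source theorem of [1] extends to any number of sources if one asks only for a fraction of the terminals. That fraction is one half for three sources and decays superexponentially in general. For bounded alphabets and block lengths, tree encoding attains the optimal leading exponent. Nonlinear coding, a lower rate and a fixed number of extra paths do not improve it.

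The following questions remain open.

- For rate-one codes with unrestricted alphabets on 1-connected networks, the guaranteed fraction lies between $m^{-m}$ and $m^{-(1/5-o(1))m}$. We do not know whether large fields improve the constant in the exponent.
- Theorem 4 needs rate one and concerns connectivity one. With unrestricted alphabets and either a fixed lower rate or two paths per pair, we have only the exponential upper bound of Section II.
- The exact fraction is unknown for four sources, as is whether it depends on the alphabet.
- Our upper bounds use correctness on every assignment of the sources. They do not address codes with a small probability of error.

## References

[1] A. Ramamoorthy and M. Langberg, "Communicating the sum of sources over a network," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, pp. 655–665, 2013. arXiv:1001.5319.

[2] B. K. Rai, B. K. Dey, and A. Karandikar, "Some results on communicating the sum of sources over a network," in *Proc. NetCod*, 2009. arXiv:0811.0285.

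[3] S. Shenvi and B. K. Dey, "On the solvability of 3-source 3-terminal sum-networks," arXiv:1001.4137, 2010.

[4] W. Song, C. Yuen, K. Cai, and R. Feng, "Network coding for 3s/nt sum-networks," arXiv:1401.3941, 2014.

[5] B. K. Rai and B. K. Dey, "On network coding for sum-networks," *IEEE Trans. Inf. Theory*, vol. 58, no. 1, pp. 50–63, 2012.

[6] B. K. Rai, B. K. Dey, and S. Shenvi, "Some bounds on the capacity of communicating the sum of sources," arXiv:0907.2090, 2009.

[7] B. K. Rai and N. Das, "On the capacity of sum-networks," in *Proc. 51st Allerton Conf.*, 2013, pp. 1545–1552.

[8] A. Tripathy and A. Ramamoorthy, "Sum-networks from incidence structures: construction and capacity analysis," arXiv:1611.01887, 2016.

[9] A. W. Hales and R. I. Jewett, "Regularity and positional games," *Trans. Amer. Math. Soc.*, vol. 106, pp. 222–229, 1963.

[10] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, pp. 167–172, 1982.

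[11] R. Dougherty, C. Freiling, and K. Zeger, "Linearity and solvability in multicast networks," *IEEE Trans. Inf. Theory*, vol. 50, no. 10, pp. 2243–2256, 2004.

[12] F. P. Ramsey, "On a problem of formal logic," *Proc. London Math. Soc.*, ser. 2, vol. 30, pp. 264–286, 1930.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
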